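# The exact price of averaging a kernel combined classifier over sample splits

Claude

*Autonomous unpublished manuscript*

**Abstract**

The kernel combined classifier of Mojirsheibani and Kong (2016) is analysed for one sample split, but is used by averaging its score over $B$ splits. We find the best rate of convergence that this average can have over Hölder classes with a margin condition. With $M$ individual classifiers, it is the minimax rate with $n$ replaced by $n/\log\cdots\log\min(B,n)$, where the logarithm is taken $2^M-1$ times. No choice of the individual classifiers, the kernel or the smoothing parameter avoids this loss. If every individual classifier is itself rate optimal, the sample size is effectively divided by at least $\log\min(B,n)$.

**Keywords:** Combined classifier, sample splitting, kernel, minimax rate, iterated logarithm.

## 1 Introduction

The combined classifiers of Balakrishnan and Mojirsheibani (2015) and Mojirsheibani and Kong (2016) train several classifiers on one part of the data. The other part is used to estimate the class probabilities given their votes. Mojirsheibani and Kong show that, with one split, the result is asymptotically no worse than the best individual classifier. To guard against an unlucky split, they recommend averaging the estimate over several splits, and their simulations use twenty. Their theory does not cover this step. We ask what it does to the rate of convergence.

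Earlier results on aggregation over splits are of two kinds. (i) The first kind says that aggregation is safe. For a convex loss, averaging cannot increase the risk. In two-group classification, a majority vote preserves consistency (Biau et al., 2008) and at most doubles the excess error. The closest work is that of Maillard et al. (2021), who derive oracle inequalities for aggregated hold-out from such facts. Neither argument applies here, because scores rather than votes are averaged and the loss is not convex. (ii) The second kind gives warnings. Bagging can make a poor classifier worse (Breiman, 1996), and an average of calibrated probabilities need not be calibrated (Ranjan and Gneiting, 2010; Charpentier and Fernandes Machado, 2026). These results do not concern rates, and they leave open the possibility that well-chosen individual classifiers remove the difficulty.

We show that no fixed number of classifiers can remove it, and we determine the loss up to constants. We know of no earlier lower bound for split averaging that holds for all individual classifiers.

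Section 2.1 states the results, the main one being Theorem 2. Section 2.2 illustrates the mechanism, and the Appendix in Section 3 contains the proofs.

## 2 The split-averaged kernel combined classifier

### 2.1 Methodology

Let $(X,Y)$ take values in $\mathbb R^d\times\{0,1\}$, and let $\mu$ be the law of $X$. Put $S=2Y-1$ and $f(x)=E[S\mid X=x]$. The Bayes classifier is $\psi^*=I\{f>0\}$, and the excess error of a data-based classifier $\phi$ is
$$\mathcal E(\phi)=P\{\phi(X)\ne Y\}-P\{\psi^*(X)\ne Y\}=E\big[|f(X)|\,I\{\phi(X)\ne\psi^*(X)\}\big].$$

The data $\mathbb D_n$ are $n$ iid copies of $(X,Y)$. A *split* divides them uniformly at random into a training sample $\mathbb D_m$ and a validation sample $\mathbb D_\ell$, with $m+\ell=n$. A *pool* is a vector $\hat\psi_m=(\hat\psi_{m,1},\dots,\hat\psi_{m,M})$ of classifiers built from $\mathbb D_m$ by arbitrary measurable rules. The sets on which $\hat\psi_m$ is constant are its *cells*; there are at most $2^M$ of them. The score of Mojirsheibani and Kong is
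$$r(x)=\frac{\sum_{\mathbb D_\ell}S_i\,\mathcal K\big(d_H(\hat\psi_m(x),\hat\psi_m(X_i))/h\big)}{\sum_{\mathbb D_\ell}\mathcal K\big(d_H(\hat\psi_m(x),\hat\psi_m(X_i))/h\big)},\tag{1}$$
where $d_H$ is the Hamming distance, $h\ge0$ and $0/0=0$. When $h=0$, this is the mean of the validation labels $S_i$ in the cell of $x$.

The single-split classifier is $\hat\phi_n=I\{r>0\}$. If $r_1,\dots,r_B$ come from $B$ independent splits of the same data, the *split-averaged classifier* is
$$\bar\phi_{n,B}=I\{\bar r>0\},\qquad \bar r=B^{-1}\textstyle\sum_{b=1}^B r_b .\tag{2}$$

Fix $0<\beta\le1$, $0\le\alpha<d/\beta$ and $C_0\ge4$, and let $\|\cdot\|$ be the maximum norm. We assume throughout that

- (A1) $0\le\mathcal K\le\mathcal K(0)$, $\mathcal K(0)>0$, $\lim_{t\to\infty}\mathcal K(t)=0$, and $\min(m,\ell)\ge n/C_0$.

Let $\mathcal P$ be the class of distributions that satisfy the following conditions.

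- (A2) $\mu$ has support $\mathcal X\subset[0,1]^d$ and a density bounded by $C_0^d$. Also, $P\{\|X-x\|\le t\}\ge(t/C_0)^d$ for $x\in\mathcal X$ and $0<t\le1$.
- (A3) $|f(x)-f(x')|\le C_0\|x-x'\|^\beta$ on $\mathcal X$.
- (A4) $P\{|f(X)|\le t\}\le C_0t^\alpha$ for $t>0$.

These are versions of the conditions of Audibert and Tsybakov (2007), with the margin condition in the form used by Tsybakov (2004). The minimax excess error is of order $n^{-\kappa}$, where
$$\kappa=\frac{\beta(1+\alpha)}{2\beta+d}.$$
Below, $c$ and $C$ denote positive constants that depend only on $d,\alpha,\beta,C_0$.

Our first result is a baseline. It is essentially known (Massart, 2007, Ch. 8; Maillard et al., 2021).

**Theorem 1** *The value $h=0$ always minimizes the resubstitution error of $\hat\phi_n$ on $\mathbb D_\ell$. For this value and every distribution in $\mathcal P$,*
$$\mathcal E(\hat\phi_n)\le3\min_j\mathcal E(\hat\psi_{m,j})+C(2^M/n)^{(1+\alpha)/(2+\alpha)}.$$
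*The majority vote of $B$ single-split classifiers has excess error at most $2\mathcal E(\hat\phi_n)$.*

For fixed $M$ the remainder is $o(n^{-\kappa})$. Thus one split, or a vote over any number of splits, attains the minimax rate whenever one member of the pool does.

The average (2) behaves differently. Define
$$L_0=\min(B,n),\qquad L_j=\max(1,\log L_{j-1}),$$
and let $\log^*L_0$ be the least $j\ge1$ with $L_j=1$.

**Theorem 2** *The following hold for all $n$, $B$ and $M$.*

*(i) For every pool, every kernel and every choice of the smoothing parameters,*
$$\sup_{\mathcal P}\mathcal E(\bar\phi_{n,B})\ \ge\ c^M\left(\frac{L_{2^M-1}}{n}\right)^{\kappa}.$$
*The pool may depend on $n$ and $B$. The smoothing parameters may differ between splits, and may depend on the data and on the true distribution.*

*(ii) There is a pool for which, with the resubstitution minimizer $h=0$,*
$$\sup_{\mathcal P}\mathcal E(\bar\phi_{n,B})\ \le\ C\left(\frac{L_{2^M-1}}{n}\right)^{\kappa}.$$

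For fixed $M$, the split-averaged classifier can therefore attain the minimax rate if and only if $B$ stays bounded.

If $B\to\infty$ and $M$ may grow, the theorem also tells us how many classifiers are needed. By (ii), $2^M>\log^*L_0$ is sufficient. By (i), it is necessary that $L_{2^M-1}\le C^M$, which forces $2^M\ge(1-o(1))\log^*L_0$.

A pool made up entirely of good classifiers loses a full logarithm, whatever its size.

**Theorem 3** *Let $M$ be fixed and let $B\to\infty$ as $n\to\infty$. Suppose that $\sup_{\mathcal P}\mathcal E(\hat\psi_{m,j})=O(n^{-\kappa})$ for each $j$. Then, for every kernel, every choice of the smoothing parameters and all large $n$,*
$$\sup_{\mathcal P}\mathcal E(\bar\phi_{n,B})\ge c\left(\frac{\log\min(B,n)}{n}\right)^\kappa.$$

In this case the combined classifier has a slower worst-case rate than *every* classifier that it combines.

### 2.2 Examples

*Example A. [One split has a veto.]* Let $X$ be uniform on $[0,1]$. Let $P\{Y=1\mid X\}$ equal $0.51$ on the left half and $0$ on the right half. Take $M=1$, $h=0$ and $B=20$, and replace the scores by the exact cell means of $f$.

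Whatever the individual classifier, both cell means are at most $0.02$. One of them is at most $Ef(X)=-0.49$. Since $19\times0.02<0.49$, a point that falls in the lower cell in just one of the twenty splits is assigned to class 0. The average therefore demands unanimity for class 1.

*Example B. [Each cell buys one logarithm.]* This example is an informal guide to the proofs. Measure $f$ in standard errors of a local estimate. A random split makes a point look $t$ units lower than it is with probability about $e^{-ct^2}$. A veto among $B$ splits thus overturns signals up to $\sqrt{\log B}$.

A third cell can hold the points that look negative by less than $\sqrt{\log B}$, and this removes the veto. But the score of the new cell can be as low as $-\sqrt{\log B}$, and rare visits to it overturn signals up to $\sqrt{\log\log B}$. Each further cell repeats this step. The resulting divisors of $n$, for $B\le n$, are as follows.

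| Method | Divisor of $n$ |
|---|---|
| One split, or a vote over splits | $1$ |
| Average, best pool with $M=1$ | $\log B$ |
| Average, best pool with $M=2$ | $\log\log\log B$ |
| Average, best pool with $M=3$ | sevenfold logarithm of $B$ |
| Average, all members rate optimal | at least $\log B$ |

**Remarks.** (i) These are worst-case results. They do not contradict the single-split theory or the simulations of Mojirsheibani and Kong.

(ii) Let $M\ge2$ and $B\to\infty$. By Theorem 3, a pool that attains the rate of Theorem 2 must contain a member that is not rate optimal. In our construction, which uses $\beta$ and $B$, the votes encode confidence as well as class.

(iii) The practical remedy is to average the decisions $I\{r_b>0\}$ instead of the scores. By Theorem 1, this costs at most a factor of two for every $B$.

## 3 Appendix

PROOF OF THEOREM 1

Every classifier $I\{r>0\}$ is constant on cells, and $h=0$ takes a majority label in each cell. This proves the first claim.

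Given $\mathbb D_m$, let $\rho(x)$ be the $\mu$-mean of $f$ over the cell of $x$. Then $\mathcal E_0:=\mathcal E(I\{\rho>0\})\le\min_j\mathcal E(\hat\psi_{m,j})$. Suppose a cell of mass $p$ contains $N$ validation points. Given $N$, the mean squared error of $r$ on it is at most $2/(N+1)$, and $E(N+1)^{-1}\le1/(\ell p)$. Hence $E(r-\rho)^2\le\tau^2:=2^{M+1}/\ell$.

Where $r$ and $\rho$ lead to different decisions, $|\rho|\le|r-\rho|$. So, with $G=\{|\rho(X)|\le t\}$,
$$\mathcal E(\hat\phi_n)\le\mathcal E_0+tP(G)+\tau^2/t.$$
Also $E[|f|I_G]\le tP(G)+2\mathcal E_0$, while (A4) gives $P(G)\le C_0(2t)^\alpha+E[|f|I_G]/(2t)$. Thus $tP(G)\le Ct^{1+\alpha}+2\mathcal E_0$. Take $t=\tau^{2/(2+\alpha)}$.

Finally, a majority vote differs from $\psi^*$ only where at least half of its members do. The last claim follows from Markov's inequality. □

PROOF OF THEOREM 2

Put $\lambda=\beta/(2\beta+d)$ and $\gamma=1-(2+\alpha)\lambda=\lambda(d/\beta-\alpha)$. Then $\kappa=(1+\alpha)\lambda$ and $0<\gamma<1-\alpha\beta/d$.

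**Part (i).** Let $k=2^M$. Suppose first that $L_{k-1}\ge L^\circ$, a sufficiently large constant. Then $L_j=\log L_{j-1}$ for $j<k$, and $k\le\log L_0$. Both $n$ and $B$ exceed $L^\circ$, so we may treat them as large. The $o(1)$ terms below are uniform in $B$ and $M$.

*The levels.* Let $C_1=2^{3+d+d/\beta}C_0$ and $D=1+C_1/\lambda$. Define
$$x_0=L_0^{\gamma/2},\qquad x_j=\frac{\gamma L_j}{2D}\quad(1\le j<k),\qquad x_k=0,$$
$$a_j=(x_j/n)^\lambda\quad(0\le j<k),\qquad a=a_k=\frac{a_{k-1}}{2^{18}k^6}.$$
For $1\le j<k$ we have $e^{Dx_j}=L_{j-1}^{\gamma/2}\le x_{j-1}$. Hence the $a_j$ decrease, and
$$a_{j-1}\ge e^{C_1x_j}a_{k-1},\qquad e^{C_1x_j}\le\sqrt B\qquad(1\le j\le k).\tag{3}$$
Moreover, $a_j=n^{-\lambda+o(1)}$ for $j\ge1$, and $a_0\le n^{-\lambda(1-\gamma/2)}$.

*The distributions.* We use a multiscale version of the hypercube construction of Audibert and Tsybakov (2007). Let $s$ be the largest integer power of 2 with $s\le1/4$ and $s^d\le a^\alpha$. Cut $[0,s]^d$ into $k$ parallel slabs, each of volume $w=s^d/k$.

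Tile slab $j$ with cubes of side $\eta_j$, the smallest power of 2 with $\eta_j^\beta\ge2a_j$. This is possible because $\eta_j/s\le n^{-c}$. Each slab contains $n^{\gamma+o(1)}$ tiles, and
$$\ell wa^2=n^{\gamma+o(1)},\qquad a_0\le s^\beta.\tag{4}$$

The concentric cube of half the side within a tile is its *block*. Let $\mu$ have density $2^d$ on the blocks, so that the mass of each tile equals its volume. Spread the remaining mass uniformly on $A_0=\{x\in[0,1]^d:\|x\|\ge2s\}$; the density there lies in $[1,2]$.

Give each block an independent fair bit. For $1\le j\le k$, let $A_j$ be the union of the blocks of slab $j$ with bit 1. Set
$$f(x)=-\|x\|^\beta\ \text{ on }A_0,\qquad f=-a_j\ \text{ on }A_j\ \ (1\le j<k),\qquad f=a\ \text{ on all other blocks}.$$

These distributions belong to $\mathcal P$:

- For (A2), take a ball of radius $t$ centred in a block of slab $j$. If $t\le\eta_j$, its intersection with that block has mass at least $t^d$. If $\eta_j\le t\le s$, it contains a dyadic cube of side at least $t/2$ that is a union of tiles. If $t\ge s$, it contains $[0,t]^d$, whose mass is at least $(t/4)^d$. Finally, each point of $A_0$ lies in a box inside $A_0$ with all sides at least $1/2$.
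- For (A3), a block of slab $j$ is at distance at least $\eta_j/4$ from all other blocks. Its value differs by at most $2a_j$ from the values in slabs $j'\ge j$. A point $x\in A_0$ is at distance at least $\|x\|/2$ from the blocks, and its value differs from theirs by at most $2\|x\|^\beta$.
- For (A4), the probability is zero when $t<a$. It is at most $s^d+2t^{d/\beta}\le3t^\alpha$ when $a\le t\le1$.

*Two levels must share a cell.* Put $F_j=A_0\cup\dots\cup A_{j-1}$, so that $f\le-a_{j-1}$ on $F_j$. Let $Z(x)$ be the cell of $x$. Say that a split *flags* a point $x$ of slab $j$ if
$$\mu(Z(x)\cap F_j)\ge w/(4k).$$

With probability $1-o(1)$ over the bits, all the sets $A_0,\dots,A_k$ have mass at least $w/4$. Each of them then has mass at least $w/(4k)$ in some cell. There are $k+1$ sets and at most $k$ cells, so the same cell serves two sets $A_i$ and $A_j$ with $i<j$. The points of $A_j$ in that cell are flagged. Averaging over the bits and the data, we obtain
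$$P\{X\text{ is in a block with bit 1 and is flagged}\}\ge w/(8k).\tag{5}$$

*Transferring the flags to blocks with bit 0.* We need an inequality that is proved at the end of the Appendix. Let a law $P'$ of $(X,Y)$ have density $1+\xi$ with respect to a law $P$, where $|\xi|\le1/C_0$, and put $\chi=E_P\xi^2$. Let $\mathcal A$ be an event determined by the training sample. Let $q$ be its probability over the random split, given $\mathbb D_n$. Then, for $\delta>0$,
$$P\{q>\delta\}\ge P'(\mathcal A)-\big(\delta e^{C_0n\chi}\big)^{1/2}-\big(e^{C_0^4n\chi^2}-1\big)^{1/2}.\tag{6}$$

Fix $x$ in a block of slab $j$, and fix all the other bits. Let $P$ and $P'$ correspond to the values 0 and 1 of the remaining bit. Let $\mathcal A$ be the event that $x$ is flagged. It is the same event under both laws, since $\mu$ and $F_j$ do not depend on this bit.

For $j<k$ we have $|\xi|=o(1)$ and $\chi\le8\eta_j^da_j^2$, while $\chi=0$ for $j=k$. In both cases $C_0n\chi\le C_1x_j$. With
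$$\delta_j=e^{-C_1x_j}/(256k^4),$$
each error term in (6) is at most $1/(16k^2)$. Integrate over $x$ and the bits, and use (5) and the fact that the blocks have total mass $kw$. Writing $j$ for the slab of $X$, we get
$$P\{X\text{ is in a block with bit 0, and }q>\delta_j\}\ge w/(16k).$$

Given the bits, $X$ and $\mathbb D_n$, the number of splits that flag $X$ is Binomial$(B,q)$. By (3) and $k\le\log B$, we have $B\delta_j\ge8$. Chebyshev's inequality now gives
$$P\{f(X)=a,\text{ and at least }B\delta_j/2\text{ splits flag }X\}\ge w/(32k).\tag{7}$$

*The effect of a flag on the score.* Fix the bits, one split and its training sample. Let $\hat\mu$ be the empirical law of the validation covariates, and put
$$G=\sum_{\text{cells }Z}\Big(\frac1\ell\sum_{\mathbb D_\ell}(S_i-f(X_i)-a)I\{X_i\in Z\}\Big)_+ .$$
The inner average has mean $-a\mu(Z)$ and variance at most $2\mu(Z)/\ell$. Since $y_+\le(y+v)^2/(4v)$ for $v>0$, it follows that $EG\le k/(\ell a)$.

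Divide the kernel weights in (1), evaluated at $X$, by $\mathcal K(0)$, and call the results $\omega_i$. Whatever $h$ is, they lie in $[0,1]$, are constant on cells, and equal 1 on $Z(X)$. Therefore
$$\ell^{-1}\textstyle\sum\omega_iS_i\le\ell^{-1}\sum\omega_i(f(X_i)+a)+G.\tag{8}$$
In particular,
$$r(X)\le2a+\min\{1,G/\hat\mu(Z(X))\},$$
where the minimum is read as 1 if $\hat\mu(Z(X))=0$. Because $P\{\hat\mu(Z)<\mu(Z)/2\}\le4/(\ell\mu(Z))$, this minimum has expectation at most $2kEG+4k/\ell\le4k^2/(\ell a)$.

Now let $u_j=a_{j-1}/(128k^2)$. By (3), $u_j\delta_j\ge8a$. Suppose that $X$ lies in slab $j$ and is flagged. By the inequalities of Chebyshev and Markov, outside an event of conditional probability at most $Ck/(\ell wa^2)$,
$$\hat\mu(Z(X)\cap F_j)\ge w/(8k),\qquad\hat\mu(F_j^c)\le2kw,\qquad G\le aw.$$
The function $f+a+u_j$ is at most $-a_{j-1}/2$ on $F_j$ and at most $2u_j$ elsewhere. So (8) gives
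$$\ell^{-1}\textstyle\sum\omega_i(S_i+u_j)\le-8kwu_j+4kwu_j+aw<0,$$
that is, $r(X)<-u_j$.

We have shown that, for $X$ in slab $j$ and simultaneously for all $h$,
$$r(X)\le2a-u_jI\{X\text{ is flagged}\}+\Xi,$$
where $\Xi\ge0$ and $E[\Xi\,I\{X\notin A_0\}]\le Ck^2a_0/(\ell a^2)$. Let $\bar\Xi$ be the average of $\Xi$ over the splits. By Markov's inequality and (4),
$$P\{\bar\Xi>a,\ X\notin A_0\}\le n^{-\gamma/2+o(1)}\,w/k\le w/(64k).$$

Combining this with (7), with probability at least $w/(64k)$ we have both $f(X)=a$ and $\bar r(X)\le3a-u_j\delta_j/2<0$. The excess error, averaged over the bits, is therefore at least
$$\frac{aw}{64k}\ge\frac{c\,a^{1+\alpha}}{k^2}\ge c\,k^{-8-6\alpha}\left(\frac{L_{k-1}}n\right)^\kappa .$$

*The case $L_{k-1}<L^\circ$.* Here the usual minimax bound suffices. Use the same construction with a single slab, whose blocks have the values $\pm a$ according to their bits. Take $a=c'n^{-\lambda}$ with $c'$ a small constant. Changing one bit gives two laws of $\mathbb D_n$ whose Kullback–Leibler divergence is bounded by a constant. Hence any classifier disagrees with $\psi^*$ at each point of each block with average probability at least $c$. Its maximal excess error is thus at least $cas^d\ge cn^{-\kappa}$.

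**Part (ii).** We may assume that $n$ is large. Put
$$J=\min(2^M-1,\log^*L_0),\qquad L=L_J=L_{2^M-1},\qquad a=(L/n)^\lambda,\qquad\varepsilon=a^{1+\alpha}.$$
Then $J,L\le\log n$ and $a\varepsilon\ge n^{\gamma-1}$. Write $\nu(H)=\int_H|f|\,d\mu$. We shall construct $J+1\le2^M$ cells for which $\mathcal E(\bar\phi_{n,B})\le C\varepsilon$.

*A pilot estimate.* Divide $[0,1]^d$ into cubes $Q$ of side $1/\lceil a^{-1/\beta}\rceil$. Let $Q^+$ be the concentric cube with three times this side. Using the first half of $\mathbb D_m$, define for $x\in Q$
$$\hat f(x)=(\text{mean of the }S_i\text{ with }X_i\in Q^+)+ax^{(1)},$$
where $x^{(1)}$ is the first coordinate. The last term ensures that $\hat f(X)$ has no atoms. Put
$$\sigma=\operatorname{sign}\hat f,\qquad\Delta=|\hat f-f|/a,\qquad V=\{|\hat f-f|\ge|f|/2\},\qquad W=\{\sigma f<0\}\subset V.$$

There are at most $Cn$ cubes. By (A2) and Chernoff's bound, with probability at least $1-n^{-2}$, every $Q$ that meets $\mathcal X$ has at least $cna^{d/\beta}=cL/a^2$ observations in $Q^+$. Condition on such covariates.

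Let $\zeta_Q$ be the absolute value of the mean of $(S_i-f(X_i))/a$ over $Q^+$. By (A3), $\Delta\le b_0+\zeta_Q$ on $Q\cap\mathcal X$, where $b_0=2C_0+1$. By Hoeffding's inequality, $P\{L\zeta_Q^2\ge y\}\le2e^{-c_1y}$. Take $c_2=\gamma c_1/9$. We claim that, with probability at least $1-Cn^{-2}$,
$$\sup_{\mathcal X}L(\Delta-b_0)_+^2\le\frac{3\log n}{c_1},\qquad\int_Ve^{c_2L(\Delta-b_0)_+^2}\,d\mu\le Ca^\alpha.\tag{9}$$

The first bound is a union bound. The integral is at most $\sum_Q\Theta_Q$, where
$$\Theta_Q=e^{c_2L\zeta_Q^2}\,\mu\big(Q\cap\{|f|\le2a(b_0+\zeta_Q)\}\big).$$
Splitting according to the integer part of $L\zeta_Q^2$ and using (A4) gives
$$\sum_QE\Theta_Q\le C\sum_{y=0}^\infty e^{-c_1y+c_2(y+1)}\big(a(b_0+\sqrt{y+1})\big)^\alpha\le Ca^\alpha.$$
When $L\zeta_Q^2\le3c_1^{-1}\log n$, we have $\Theta_Q\le Cn^{\gamma/3}a^{d/\beta}\le a^\alpha n^{-\gamma/3}$. The cubes fall into $3^d$ classes, within each of which the $\Theta_Q$ are independent. Chernoff's bound, applied in each class to the variables $\min(\Theta_Q,a^\alpha n^{-\gamma/3})$, proves (9).

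On $V$ we have $|f|+|\hat f|\le5a\Delta$. So (9) implies
$$\int_V(|f|+|\hat f|)\,d\mu\le C\varepsilon,\qquad\int_Vf^2\,d\mu\le Ca\varepsilon.\tag{10}$$
For a large constant $t_0$, put $t_i=t_0\sqrt{L_{J-i}/L}$ for $0\le i<J$, and $t_J=\infty$. Then (9) gives $\nu(V\cap\{\Delta\ge t_i\})\le C\varepsilon e^{-L_{J-i}}$. Hence
$$\nu(V\cap\{\Delta\ge t_i\})\le\frac{C\varepsilon}{L_{J-i-1}}\quad(i<J),\qquad\nu(U)\le\frac{C\varepsilon}B,\quad\text{where }U=V\cap\{\Delta\ge t_{J-1}\}.\tag{11}$$
If $B\le n$, the second bound is the case $i=J-1$ of the first. If $B>n$, then $L_1=\log n$, and $U\cap\mathcal X$ is empty by the first part of (9).

*Estimating means over bands.* A *band* is a set $Z$ on which $\hat f$ ranges over an interval, of any type, that does not contain zero. Put $g(Z)=\nu(Z)/\mu(Z)$. Let $\tilde g(Z)$ be the mean of $\sigma(X_i)S_i$ over the points of the second half of $\mathbb D_m$ that lie in $Z$, or zero if there are none.

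Condition on the first half. We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) in the following form. For a class of bounded VC dimension and a sample of size at least $cn$, with probability at least $1-Cn^{-2}$, every set in the class with probability $p$ has empirical frequency within $C(\sqrt{p\log n/n}+\log n/n)$ of $p$.

Apply this to the sets $\{X\in Z,\ S=1\}$ and $\{X\in Z,\ S=-1\}$. It shows that $\tilde g(Z)$ is within $C\sqrt{\log n/(n\mu(Z))}$ of its population value; this is trivial when $\mu(Z)\le C\log n/n$. The population value is $g(Z)-2\nu(Z\cap W)/\mu(Z)$. By the Cauchy–Schwarz inequality, for all bands simultaneously,
$$\mu(Z)\big(\tilde g(Z)-g(Z)\big)^2\le\frac{C\log n}n+8\int_{Z\cap V}f^2\,d\mu.\tag{12}$$
The same bound holds for means computed from $\mathbb D_\ell$.

Call a split *good* if (9) and both versions of (12) hold. A split fails to be good with probability at most $Cn^{-2}$.

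*The pool.* Of the two bands $\{\hat f>0\}$ and $\{\hat f<0\}$, let $Z_*$ be the one with the smaller $\tilde g$, and let $Z^*$ be the other. Put
$$R=\max(a,\tilde g(Z_*)),\qquad\theta_0=\max(R,t_1a).$$
If $R=a$ or $J=1$, let $\theta=\theta_0$. Otherwise let $\theta$ be the smallest number not less than $\theta_0$ such that
$$\tilde g\big(Z^*\cap\{|\hat f|\le\theta\}\big)\ge R.$$
This number exists because the left side is a right-continuous step function of $\theta$, with final value $\tilde g(Z^*)\ge R$.

The cells are $Z_*$ together with
$$Z_0=Z^*\cap\{|\hat f|\le\theta\},\qquad Z_i=Z^*\cap\{\max(\theta,t_ia)<|\hat f|\le t_{i+1}a\}\quad(1\le i<J).$$
Giving them distinct labels in $\{0,1\}^M$ defines the pool. For $M=1$ it is simply the plug-in rule $I\{\hat f>0\}$.

*One good split.* Write $g(x)=g(Z(x))$. We first show that
$$\nu\{g<R/3\}\le C\varepsilon.\tag{13}$$
If $G$ is any union of cells on which $g<R/3$, then $3\nu(G)\le R\mu(G)$. There are three cases.

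- Suppose $R=a$. Then (A4) gives $a\mu(G)\le C_0\varepsilon+\nu(G)$, which proves (13).
- Suppose $R>a$ and $G$ consists of cells $Z_i$ with $i\ge1$. On these cells $R\le|\hat f|\le\frac32|f|+|\hat f|I_V$. So $3\nu(G)\le\frac32\nu(G)+C\varepsilon$ by (10).
- Suppose $R>a$ and $G$ is $Z_*$ or $Z_0$. Then $\tilde g(G)\ge R$, so (10) and (12) give $R^2\mu(G)\le Ca\varepsilon$. Hence $\nu(G)\le C\varepsilon$.

This proves (13).

Next, there is a function $\rho\ge0$ with $\int\rho^2d\mu\le Ca\varepsilon$ such that
$$g\le R+\rho\ \text{ on }Z_*,\qquad g\le2R+2t_{i+1}a+\rho\ \text{ on }Z_i\quad(i\le J-2).\tag{14}$$
On $Z_*$ this follows from (12). On $Z_0$, when $\theta>\theta_0$, apply (12) to the band $Z^*\cap\{|\hat f|<\theta\}$. This band has $\tilde g<R$ and differs from $Z_0$ by a $\mu$-null set. In the remaining cases $|\hat f|\le\max(R,t_{i+1}a)$ on $Z_i$. Since $|f|\le2|\hat f|+|f|I_V$, we may then take $\rho$ to be the cell mean of $|f|I_V$ and use (10).

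Now let $H$ be any measurable subset of $\{|f|\ge t_0a\}\setminus U$. On $W$ we have $a\Delta=|\hat f|+|f|$, so $\Delta\ge t_i$ on $H\cap W\cap Z_i$. In particular, $H\cap W$ does not meet $Z_{J-1}$. By (10), (11), (14) and the Cauchy–Schwarz inequality,
$$\int_{H\cap W}|f|g\,d\mu\le CR\varepsilon+Ca\varepsilon\sum_{i=0}^{J-2}\frac{t_{i+1}}{L_{J-i-1}}\le CR\varepsilon.\tag{15}$$
Indeed, the sum is at most $t_0\sum_{j=1}^{J-1}L_j^{-1/2}$. This is bounded because $L_j>1$ and $L_{j-1}=e^{L_j}$ for $1\le j<J$.

Put $\delta=r-\sigma g$, which is constant on cells. Summing the validation version of (12) over the cells gives $\int\delta^2d\mu\le Ca\varepsilon$. On cells where $|\delta|\le g/2$,
$$fr\ge\tfrac12|f|g-2|f|gI_W.$$
On the other cells $fr\ge\frac12|f|g-4|f\delta|$, and the integral of $|f\delta|$ over these cells is at most $2\int\delta^2d\mu$. With (13) and (15), we conclude that for a constant $C_2$ and every $H$ as above,
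$$\int_Hfr\,d\mu\ge\frac R6\big(\nu(H)-C_2\varepsilon\big).\tag{16}$$

*Averaging.* Let $U_b$ be the set $U$ for split $b$, and take
$$H=\{f\bar r\le0,\ |f|\ge t_0a\}\setminus\bigcup_{b\text{ good}}U_b .$$
By (A4) and (11), $\mathcal E(\bar\phi_{n,B})\le E\nu(H)+C\varepsilon$.

Let $\pi$ be the proportion of splits that are not good. Suppose that $\nu(H)>2C_2\varepsilon$. Since $R\ge a$ and $|r_b|\le1$ in every split, (16) gives
$$0\ge\int_Hf\bar r\,d\mu\ge\Big((1-\pi)\frac a{12}-\pi\Big)\nu(H).$$
This forces $\pi\ge a/13$. By Markov's inequality, that event has probability at most $Cn^{-2}/a\le C\varepsilon$. Since $\nu(H)\le1$, we obtain $E\nu(H)\le C\varepsilon$. □

PROOF OF THEOREM 3

Use the distributions from the proof of Theorem 2(i) with $k=2$, whatever the value of $M$. This is allowed because $L_1\to\infty$. Here $a_1w\ge c(L_1/n)^\kappa$, so the hypothesis gives
$$E\,\mu\{x\in A_0\cup A_1:\hat\psi_m(x)\ne(0,\dots,0)\}\le a_1^{-1}\textstyle\sum_j\mathcal E(\hat\psi_{m,j})=o(w).$$
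With probability tending to one, the cell $(0,\dots,0)$ therefore contains mass at least $w/8$ from each of $A_0$ and $A_1$. Thus (5) holds.

The number of cells enters the rest of that proof only through the bounds on $EG$ and $E\Xi$. These grow by a factor of at most $4^M$, which is absorbed by $n^{o(1)}$. The conclusion follows as before. □

PROOF OF (6).

The idea is to tilt the validation sample in the direction opposite to the training sample, so that the pooled data are almost unchanged. The second-moment calculation is of the kind used for permutation mixtures; see Han and Niles-Weed (2024).

Let $T$ be the index set of the training sample. Put $z_i=1$ for $i\in T$ and $z_i=-m/\ell$ otherwise. Define
$$\Lambda=\prod_{i=1}^n\big(1+z_i\,\xi(X_i,Y_i)\big)\ge0,\qquad\bar\Lambda=E[\Lambda\mid\mathbb D_n].$$
Under $P$ each factor has mean one, given $T$. Hence $E\bar\Lambda=1$ and $E[\Lambda I_{\mathcal A}]=P'(\mathcal A)$. Also,
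$$E\Lambda^2\le\exp\Big(\chi\sum z_i^2\Big)=e^{\chi mn/\ell}\le e^{C_0n\chi}.$$

Let $T'$ and $z'$ come from an independent split. Then $\sum z_iz_i'=(n/\ell)^2(|T\cap T'|-m^2/n)$. The hypergeometric variable $|T\cap T'|$ satisfies $E\exp\{t(|T\cap T'|-m^2/n)\}\le e^{mt^2/8}$ (Hoeffding, 1963, Sec. 6). Therefore
$$E\bar\Lambda^2=E\prod_i(1+\chi z_iz_i')\le E\exp\Big(\chi\sum z_iz_i'\Big)\le e^{C_0^4n\chi^2}.$$

Finally, $P(\mathcal A\cap\{q\le\delta\})\le\delta$. By the Cauchy–Schwarz inequality,
$$P'(\mathcal A)\le E[\bar\Lambda I\{q>\delta\}]+E[\Lambda I_{\mathcal A}I\{q\le\delta\}]\le P\{q>\delta\}+(E\bar\Lambda^2-1)^{1/2}+(\delta E\Lambda^2)^{1/2}.\qquad\square$$

## References

Audibert, J.-Y. and Tsybakov, A.B. (2007) Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35, 608-633.

Balakrishnan, N. and Mojirsheibani, M. (2015) A simple method for combining estimates to improve the overall error rates in classification. *Computational Statistics*, 30, 1033-1049.

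Biau, G., Devroye, L. and Lugosi, G. (2008) Consistency of random forests and other averaging classifiers. *Journal of Machine Learning Research*, 9, 2015-2033.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005) Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 323-375.

Breiman, L. (1996) Bagging predictors. *Machine Learning*, 24, 123-140.

Charpentier, A. and Fernandes Machado, A. (2026) Decomposing probabilistic scores: reliability, information loss and uncertainty. arXiv:2603.15232.

Han, Y. and Niles-Weed, J. (2024) Approximate independence of permutation mixtures. arXiv:2408.09341.

Hoeffding, W. (1963) Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13-30.

Maillard, G., Arlot, S. and Lerasle, M. (2021) Aggregated hold-out. *Journal of Machine Learning Research*, 22. arXiv:1909.04890.

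Massart, P. (2007) *Concentration Inequalities and Model Selection*. Springer, Berlin.

Mojirsheibani, M. and Kong, J. (2016) An asymptotically optimal kernel combined classifier. *Statistics & Probability Letters*, 119, 91-100.

Ranjan, R. and Gneiting, T. (2010) Combining probability forecasts. *Journal of the Royal Statistical Society, Series B*, 72, 71-91.

Tsybakov, A.B. (2004) Optimal aggregation of classifiers in statistical learning. *Annals of Statistics*, 32, 135-166.
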